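# Weighted quantile treatment effects under informative double sampling: exact efficiency bounds and the number of follow-up attempts

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling recovers outcomes that are missing not at random by following up some of the nonrespondents. Sun et al. (2023) proved a Gaussian limit for weighted quantile treatment effects (WQTEs) under this design. They require the success of follow-up to be conditionally independent of the outcome and to obey a parametric model. We remove both requirements for studies that make up to $K\ge2$ contact attempts and record which one succeeded. A subject's chance of answering is taken to be the same at each attempt, but it may be an unknown $s$-Hölder function of the outcome and covariates, whose joint dimension is $d$. We show that root-$n$ estimation of the WQTE process is possible if $2Ks>d$ and impossible if $2Ks<d$. We also determine the local asymptotic minimax risk for all but $K-1$ values of $s$. It equals the semiparametric efficiency bound when $s>d/4$. Below that level the optimal variance is strictly larger, and it jumps at $s=d/4,d/6,\dots,d/(2K)$. An explicit estimator attains each of these bounds, and a multiplier bootstrap gives simultaneous confidence bands.

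## 1. Introduction

A treatment can change the tails of an outcome distribution while leaving its mean almost unchanged. Quantile treatment effects describe such changes, and their weighted versions (Sun, Moodie and Nešlehová, 2021) let the analyst choose the target population. With complete outcomes, they can be estimated efficiently by weighting (Firpo, 2007) or debiased machine learning (Kallus, Mao and Uehara, 2024). Higher-order corrections weaken the smoothness that is needed (Zhang, Liu and Zhang, 2026).

In health records, outcomes are often missing for reasons related to their values. One remedy is to pursue a subsample of the nonrespondents (Frangakis and Rubin, 2001). Levis et al. (2022) developed efficient estimators of average effects for this design. Sun et al. (2023, Theorems 1 and 2) showed that an inverse-probability weighted estimator of the WQTE process converges to a Gaussian process. Hirata et al. (2026) obtained efficient uniform inference for distributional effects when outcomes are measured on a subsample. In all three papers, obtaining an outcome at the second stage is independent of that outcome given the first-stage data. An investigator can enforce this for the decision to call a patient, but not for the patient's decision to answer. If the latter depends on the outcome, these estimators are in general inconsistent.

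Sun et al. (2023) mention repeated contact efforts as a possible safeguard, and they leave nonparametric follow-up probabilities as an open direction. Records of contact attempts have long been used in surveys (Drew and Fuller, 1980; Alho, 1990). Recent work on distributional functionals uses a parametric response model (Wang et al., 2026). Miao, Li and Sun (2021) obtain nonparametric identification and an efficiency bound under a restriction on the first two calls that is weaker than ours, with estimators built on working models. Greenshtein and Ritov (2022) discuss the constant-probability model used here, with a latent response probability. To our knowledge, it was not known how many attempts root-$n$ inference requires when the response mechanism is nonparametric, or what variance can then be achieved.

This paper answers both questions. The usual requirement of an $o(n^{-1/4})$ nuisance error corresponds to $s>d/2$, and second-order theory typically stops at $s=d/4$ (Birgé and Massart, 1995; Robins et al., 2008). Theorem 1 gives a Gaussian limit for the WQTE process whenever $s>d/(2K)$. Theorem 2 shows that this threshold is sharp and that the limit is optimal. In particular, when $d/(2K)<s<d/4$ the root-$n$ rate is attainable, but the semiparametric bound is not attainable locally uniformly. Theorem 3 provides confidence bands. The proofs are in the Supplementary Materials.

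Several ingredients are borrowed. Orthogonality to higher derivatives of a likelihood goes back to Bhattacharyya (1946) and Waterman and Lindsay (1996); see also Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Undersmoothed fits on separate folds come from Newey and Robins (2018). Our pilot estimator is a recursive form of the series inversion of Gram matrices in Liu et al. (2017). The lower bound uses cellwise priors (Robins et al., 2009) and moment matching (Lepski, Nemirovski and Spokoiny, 1999). Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable. Here we identify the bounds that take their place.

## 2. Weighted quantile treatment effects

### 2.1 Notation

Let $Y\in[0,1]$ be the outcome, $Z\in\{0,1\}$ the treatment and $X\in[0,1]^{d-1}$ the covariates. Put $V=(Y,X)$ and $I_y=1\{Y\le y\}$, and let $e_z(x)=\mathrm{pr}(Z=z\mid X=x)$ and $e=e_1$. We write $\mathbb P_n$ for the empirical mean, $\|\cdot\|_2$ for the $L^2$ norm, and $\|\cdot\|_{\mathcal T}$ for the supremum over a fixed compact set $\mathcal T\subset(0,1)$. The Hölder space $C^s$ consists of functions on $[0,1]^d$ with $\lceil s\rceil-1$ derivatives, the highest being Hölder continuous with exponent $s-\lceil s\rceil+1$.

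### 2.2 The estimand and its identification given complete data

Fix a known, bounded, positive function $g$, and let $\mu_y(z,x)=E(I_y\mid Z=z,X=x)$. Under consistency, no interference, no unmeasured confounding and positivity, the $g$-weighted distribution function of the potential outcome $Y(z)$ is
$$F_z(y)=E\{g(X)\mu_y(z,X)\}/Eg(X).$$
Let $f_z$ and $Q_z$ be its density and quantile function. The WQTE is $\beta(\tau)=Q_1(\tau)-Q_0(\tau)$.

## 3. The proposed framework

### 3.1 Double sampling with repeated attempts

Let $R=1$ if $Y$ appears in the original data. Let $S=1$ if a subject with $R=0$ is *selected* for follow-up, and $S=0$ otherwise. A selected subject is contacted until the first success, at attempt $T$, or until $K\ge2$ attempts have failed. We call the subject *reached* if $S=1$ and $T\le K$.

The record $O$ always contains $(Z,X,R,S)$. It contains $Y$ if $R=1$, and $(Y,T)$ if the subject is reached. We observe $n$ independent records, and $K$ is fixed.

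### 3.2 Assumptions

Let $M$ be a known constant, which may be arbitrarily large.

**Assumption 1 (selection).** $\mathrm{pr}(S=1\mid Y,Z,X,R=0)=\eta(Z,X)\ge1/M$.

**Assumption 2 (attempts).** With $U=u(Z,V)$,
$$\mathrm{pr}(T=k\mid Y,Z,X,S=1)=(1-U)U^{k-1},\qquad k\ge1,$$
where $u(z,\cdot)\in C^s$ is unknown and $1/M<u<1-1/M$.

**Assumption 3 (densities).** $\mathrm{pr}(V\in dv,Z=z,R=r)=p_r(z,v)\,dv$ with $1/M<p_r<M$, for $z,r\in\{0,1\}$.

Assumption 1 concerns only selection, which the investigator controls. The probability of actually recovering a missing outcome is $\eta(Z,X)(1-U^K)$. It depends on $Y$ and has no parametric form, so Assumptions 1 and 5 of Sun et al. (2023) both fail for it. In their place, Assumption 2 says that the attempts are exchangeable trials with a common failure probability determined by $(Y,Z,X)$. Its values for $k>K$ are only a notational device. Assumption 3 allows the original missingness to depend on $Y$ and imposes no Hölder condition on any density.

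Throughout, $P$ is a law satisfying Assumptions 1–3 with $p_0$ and $p_1$ continuous. Then $f_0$ and $f_1$ are continuous and positive. Let $\mathcal N_\varepsilon$ be the set of laws $P'$ that satisfy Assumptions 1–3, have the same $e$ and $\eta$ as $P$, and obey
$$\max_r\|p_r'-p_r\|_\infty\le\varepsilon,\qquad \max_z\|u'(z,\cdot)-u(z,\cdot)\|_{C^s}\le\varepsilon .$$
A *local sequence* is any sequence $P^{(n)}\in\mathcal N_{\varepsilon_n}$ with $\varepsilon_n\to0$, however slowly. The constant sequence $P$ is an example.

### 3.3 An augmented weighted estimator

For a number $u\in(0,1)$, let $E_u$ denote expectation when $\mathrm{pr}(T=k)=(1-u)u^{k-1}$. For $1\le j\le K$, let $\bar w_j(\cdot\,;u)$ be the polynomial of degree less than $j$ for which $W=\bar w_j(T;u)1\{T\le K\}$ satisfies
$$E_u\{Wq(T)\}=E_u\{q(T)\}\quad\text{for every polynomial $q$ of degree less than }j.\tag{1}$$
This linear system has a positive definite matrix because $j\le K$. Put $\kappa_j(u)=\mathrm{var}_u(W)$. The choice $j=1$ gives the ordinary inverse-probability weight $1/(1-u^K)$.

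Any weights $w_1,\dots,w_K$ have a bias polynomial
$$b(t)=1-E_t(w_T1\{T\le K\})=1-(1-t)\sum_{k=1}^Kw_kt^{k-1}.\tag{2}$$
Conversely, every polynomial $b(t)=\sum_{l=0}^Kb_lt^l$ with $b(1)=1$ arises in this way, from $w_k=\sum_{l\ge k}b_l$.

**Lemma 1.** *The bias polynomial of the weights in (1) is*
$$b_u(t)=b_u^\circ(t)\Big(1-\frac{1-t}{1-u}\Big)^j,$$
*where $b_u^\circ$ has degree at most $K-j$, has coefficients that are smooth in $u$, and satisfies $b^\circ_u(1)=1$. Moreover, $E_u\bar w_j(T;u)=1+\kappa_j(u)$ and $0<\kappa_1(u)<\dots<\kappa_K(u)$.*

Fix $j$, and from now on let $W=\bar w_j(T;U)1\{T\le K\}$. Define two conditional distribution functions,
$$\nu_y=E(I_y\mid Z,X,R=0),\qquad \rho_y=\frac{E\{\kappa_j(U)I_y\mid Z,X,R=0\}}{E\{\kappa_j(U)\mid Z,X,R=0\}},$$
and the following functions of the record:
$$H_y=RI_y+(1-R)\nu_y+\frac S\eta\{\rho_y+W(I_y-\rho_y)-\nu_y\},$$
$$\Psi_{z,y}=g(X)\Big[\mu_y(z,X)+\frac{1\{Z=z\}}{e_z(X)}\{H_y-\mu_y(z,X)\}\Big].\tag{3}$$

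Substituting a single estimate of $u$ into $W$ would put the estimate's noise into the bias. We avoid this by estimating each of the $j$ factors in Lemma 1 from different data.

Let $a=1/(1-u)$, $\lambda=(\log n)^2/n$ and $1/\delta=\lceil(n/\log^{10}n)^{1/d}\rceil$. Divide $[0,1]^d$ into cubes of side $\delta$. Let $\Pi(v,v')$ be the kernel of the orthogonal projection $\Pi$, under Lebesgue measure, onto functions that are polynomials of degree less than $s$ on each cube. For each arm $z$, start from $a^{[0]}=0$ and pass once through a subsample:
$$a^{[i]}=a^{[i-1]}+\lambda S_i1\{Z_i=z\}\Big[1\{T_i=1\}-\big(1\{T_i=1\}-1\{T_i=2\}\big)a^{[i-1]}(V_i)\Big]\Pi(V_i,\cdot).\tag{4}$$
Only subjects reached within two attempts contribute, so (4) is computable. We call the last iterate a *pilot*.

Split the sample into $j+2$ folds of nearly equal size, and evaluate (3) on each fold in turn. Of the other folds, $j$ supply pilots $\hat a_1,\dots,\hat a_j$. The remaining *auxiliary* fold supplies estimates $\hat e,\hat\eta,\hat\mu,\hat\nu,\hat\rho$. It also supplies $\hat u=1-1/\hat a$, where $\hat a$ is its own pilot truncated to the range allowed by Assumption 2. Let $\hat W$ be the weight corresponding under (2) to
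$$\hat b(t)=b^\circ_{\hat u}(t)\prod_{l=1}^j\{1-(1-t)\hat a_l\},\tag{5}$$
with all estimates evaluated at the subject's $(Z,V)$. Substitution in (3) gives $\hat\Psi_{z,y}$, and we set
$$\hat F_z(y)=\frac{\mathbb P_n\hat\Psi_{z,y}}{\mathbb P_ng},\qquad \hat Q_z(\tau)=\inf\{y\in[0,1]:\hat F_z(y)\ge\tau\},\qquad\hat\beta=\hat Q_1-\hat Q_0 .$$

**Assumption 4 (auxiliary estimates).** The functions $\hat e_0,\hat e_1,\hat\eta$ are bounded away from zero, and $\hat\mu_y,\hat\nu_y,\hat\rho_y$ are distribution functions on $[0,1]$ in $y$. Under the law generating the data, all are consistent in $L^2$, uniformly in $y$, and
$$\|\hat e-e\|_2\sup_y\|\hat\mu_y-\mu_y\|_2+\|\hat\eta-\eta\|_2\sup_y\|\hat\nu_y-\nu_y\|_2=o_p(n^{-1/2}).$$

This assumption permits machine learning estimates of $e$ and $\eta$. If they are known, or estimated at the parametric rate as in Sun et al. (2023), it can always be met, as follows. Use histograms with bin width of order $n^{-1/(2d)}$. Estimate $p_1$ from the subjects with $R=1$. Estimate $p_0$ from those with $S=T=1$, dividing by $\hat\eta(1-\hat u)$. Truncate both estimates to $[1/M,M]$. They are $L^2$-consistent along every local sequence, and so is $\hat u$ by Lemma S.1. Since $\mu_y,\nu_y,\rho_y$ are ratios of integrals of $p_0$, $p_1$ and $\kappa_j(u)p_0$ with denominators bounded below, their plug-in estimates satisfy Assumption 4.

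### 3.4 Asymptotic theory for the quantile process

Define, under $P$,
$$\psi_{z,y}=\frac{\Psi_{z,y}-g(X)F_z(y)}{Eg(X)},\qquad \varphi_\tau=\frac{\psi_{0,Q_0(\tau)}}{f_0\{Q_0(\tau)\}}-\frac{\psi_{1,Q_1(\tau)}}{f_1\{Q_1(\tau)\}} .$$
Let $\mathbb M_j$ be the centred Gaussian process on $\mathcal T$ with covariance $E(\varphi_\tau\varphi_{\tau'})$.

**Theorem 1.** *Let $2\le j\le K$ and $2js>d$. Suppose that the data come from a local sequence $P^{(n)}$, with WQTE $\beta^{(n)}$, and that Assumption 4 holds. Then, with $\mathbb G_n=n^{1/2}(\mathbb P_n-P^{(n)})$,*
$$n^{1/2}\{\hat\beta(\tau)-\beta^{(n)}(\tau)\}=\mathbb G_n\varphi_\tau+o_p(1)$$
*uniformly over $\mathcal T$. This process converges weakly to $\mathbb M_j$ in $\ell^\infty(\mathcal T)$.*

Taking $j=K$ gives root-$n$ inference whenever $2Ks>d$. The proof, in Section S.2, uses the independence of the pilots. The mean of $\hat b(U)$ involves only the product of their biases, which is $O(\delta^{js})$, even though each pilot converges very slowly.

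**Corollary 1.** *Under the conditions of Theorem 1, for fixed $\tau$ the limit is normal with variance*
$$v_j(\tau)=v_\ast(\tau)+\sum_{z=0}^1E\left[\frac{1\{Z=z\}(1-R)\,g^2\,\kappa_j(U)\,(I_{Q_z(\tau)}-\rho_{Q_z(\tau)})^2}{e_z^2\,\eta\,(Eg)^2f_z\{Q_z(\tau)\}^2}\right],$$
*where $v_\ast(\tau)$ is the variance of $\varphi_\tau$ with $W$ replaced by $1$. Furthermore, $v_2(\tau)<v_3(\tau)<\dots<v_K(\tau)$.*

Setting $W=1$ describes a study in which every selected subject answers. This is the setting of Sun et al. (2023), and (3) is then the augmented version of their estimating function. The second term of $v_j$ is therefore the cost of informative nonresponse at follow-up.

### 3.5 Optimality

For a bounded, continuous, nondecreasing loss $L:[0,\infty)\to[0,\infty)$, define
$$\mathcal R=\lim_{\varepsilon\downarrow0}\,\liminf_{n\to\infty}\,\inf_{\tilde\beta}\sup_{P'\in\mathcal N_\varepsilon}E_{P'}L\big(n^{1/2}\|\tilde\beta-\beta(P')\|_{\mathcal T}\big).$$
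The infimum is over all estimators, including those that know $e$, $\eta$ and the centre $P$.

**Theorem 2.** *The following statements hold, and remain true with $\limsup$ in place of $\liminf$.*

*(i) If $s>d/4$, then $\mathcal R=EL(\|\mathbb M_2\|_{\mathcal T})$.*

*(ii) If $3\le j\le K$ and $d/(2j)<s<d/(2j-2)$, then $\mathcal R=EL(\|\mathbb M_j\|_{\mathcal T})$.*

*(iii) If $s<d/(2K)$, then $\mathcal R=\sup L$. Hence no estimator is uniformly root-$n$ consistent on any $\mathcal N_\varepsilon$.*

*In cases (i) and (ii), the estimator of Section 3.3 attains $\mathcal R$.*

Ordinary parametric submodels produce scores that are linear in $T$, and they lead to the bound $\mathbb M_2$ whatever the value of $s$. The proof in Section S.3 shows why this can be too optimistic. A function $u$ that oscillates below the spacing of the sample behaves like a random effect. When $2ls<d$, the $l$th moment of that effect can be moved by order $n^{-1/2}$, which creates a score of degree $l$ in $T$. Each further degree imposes one more constraint in (1) and raises the optimal variance.

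### 3.6 Inference via the bootstrap

Let $\zeta_1,\dots,\zeta_n$ be independent symmetric random signs, independent of the data. Compute $\hat\beta^*$ in the same way as $\hat\beta$ from
$$\hat F_z^*(y)=\mathbb P_n\{(1+\zeta)\hat\Psi_{z,y}\}\big/\mathbb P_n\{(1+\zeta)g\}.$$
No nuisance function is refitted, and $f_z$ need not be estimated.

**Theorem 3.** *Under the conditions of Theorem 1 with $P^{(n)}=P$, the conditional law of $n^{1/2}(\hat\beta^*-\hat\beta)$ given the data converges weakly, in probability, to that of $\mathbb M_j$. Hence the band centred at $\hat\beta$ whose half-width is a given conditional quantile of $\|\hat\beta^*-\hat\beta\|_{\mathcal T}$ has asymptotically exact simultaneous coverage at that level.*

## 4. Numerical illustration

Suppose that $u\equiv1/2$ under $P$, although the analyst does not know this. Then $\rho_y=\nu_y$, and the follow-up term in $H_y$ is $SW(I_y-\nu_y)/\eta$. Its variance is $1+\kappa_j$ times what it would be if every selected subject answered. Solving (1) gives the following optimal factors.

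| | $s>d/4$ | $d/6<s<d/4$ | $d/8<s<d/6$ |
|---|---|---|---|
| $K=2$ | $4$ | no root-$n$ rate | no root-$n$ rate |
| $K=3$ | $20/13$ | $14$ | no root-$n$ rate |
| $K=4$ | $112/97$ | $160/63$ | $64$ |

With three attempts, the optimal weights change from $(8,20,32)/13$ to $(2,-4,8)$ as $s$ falls below $d/4$. The classical bound then understates this variance component by a factor of $9.1$. A fourth attempt removes most of the loss.

## 5. Discussion

Recording the successful attempt allows Gaussian inference for WQTEs when both the original missingness and the response to follow-up depend on the outcome. Any positive smoothness can be accommodated by finitely many attempts, and Theorem 2 gives the precision available for each number of attempts.

The gain has a price. It requires the attempt records, a response probability that is constant across attempts, and the density bounds in Assumption 3. Sun et al. (2023) need none of these. The estimator also uses a lower bound on $s$, and its logarithmic tuning constants were chosen to simplify the proofs. We have not studied its finite-sample behaviour.

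Two questions remain open: the exact risk at the boundary values $s=d/(2j)$, $2\le j\le K$, and the exact rate when $2Ks<d$. It would also be useful to allow attempt-specific baseline response rates, as Miao, Li and Sun (2021) do.

## Supplementary Materials

Constants $c,C>0$ may change between lines but do not depend on $n$. All statements are for sufficiently large $n$.

### S.1 The weights and the pilot

**Proof of Lemma 1.** The ratio $\partial_u^l\{(1-u)u^{k-1}\}/\{(1-u)u^{k-1}\}$ is a polynomial of degree $l$ in $k$, with $E_u$-mean $1\{l=0\}$. Using it as $q$ in (1) gives $b_u^{(l)}(u)=0$ for $l<j$. Together with $b_u(1)=1$, this proves the factorization. Smoothness in $u$ follows because (1) is a nonsingular system with smooth coefficients.

Taking $q=1$ and $q=\bar w_j$ gives $E_uW=1$ and $E_u\bar w_j=E_uW^2=1+\kappa_j$. Since $W=0$ when $T>K$, we have $\kappa_j>0$.

Write $W_j$ for the weight of order $j<K$. By (1), $E_u(W_{j+1}W_j)=E_uW_j^2$, so $\kappa_{j+1}-\kappa_j=E_u(W_{j+1}-W_j)^2$. If this were zero, $1-W_j$ would be orthogonal to every polynomial of degree at most $j$. But $1-W_j$ is a polynomial of degree less than $j$ on $\{1,\dots,K\}$ and equals $1$ afterwards, so it changes sign at most $j$ times. Choose $q$ with one noninteger root at each sign change and with matching signs. Then $E_u\{(1-W_j)q(T)\}>0$, a contradiction. ∎

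**Lemma S.1.** *Let $\hat a$ be a pilot for arm $z$ based on between $cn$ and $n$ subjects. Uniformly over $\mathcal N_1$, and for every $f\in L^2([0,1]^d)$,*
$$\|E\hat a-a\|_\infty\le C\delta^s,\qquad\sup_v\mathrm{var}\,\hat a(v)\le C\log^{-8}n,\qquad\mathrm{var}\langle\hat a,f\rangle\le C\lambda\|f\|_2^2,$$
*where the inner product is for Lebesgue measure.*

**Proof.** Suppress $z$ and put $\omega=\eta p_0(1-u)^2\in[c,C]$. On the range $\mathcal H$ of $\Pi$, the operator $\mathsf Af=\Pi(\omega f)$ is symmetric, has eigenvalues in $[c,C]$, and acts separately on each cube.

Let $a^\circ$ be the projection of $a$ onto $\mathcal H$ in $L^2(\omega)$. On a cube, the supremum of a polynomial of bounded degree is at most $C$ times its root mean square. Applying this to the difference between $a^\circ$ and a Taylor polynomial of $a$ gives $\|a^\circ-a\|_\infty\le C\delta^s$.

Given the past, $V_i$, $Z_i=z$ and $S_i=1$, the square bracket in (4) has mean $(1-u)^2(a-a^{[i-1]})$, evaluated at $V_i$. The conditional mean of the increment given the past is therefore $\lambda\mathsf A(a^\circ-a^{[i-1]})$. Hence
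$$a^{[i]}-a^\circ=-(1-\lambda\mathsf A)^ia^\circ+\lambda\sum_{l\le i}(1-\lambda\mathsf A)^{i-l}\mathsf m_l,$$
where the $\mathsf m_l$ are martingale differences in $\mathcal H$. The first term has supremum at most $Ce^{-c\lambda i}$, by the same comparison of norms on each cube. So the means $Ea^{[i]}$ are uniformly bounded. At the last iterate this term is $O(e^{-c\log^2n})$, which proves the first claim.

Let $\Gamma=1+\max_i\sup_vE\{a^{[i]}(v)^2\}$, which is finite for each $n$. For $f\in\mathcal H$ we have $\langle\Pi(V_l,\cdot),f\rangle=f(V_l)$, and so $E\langle\mathsf m_l,f\rangle^2\le C\Gamma\|f\|_2^2$. Orthogonality of martingale differences now gives, for every $f\in L^2$,
$$\mathrm{var}\langle a^{[i]},f\rangle\le C\Gamma\lambda^2\sum_{l\ge0}(1-c\lambda)^{2l}\|f\|_2^2\le C\Gamma\lambda\|f\|_2^2 .$$
Take $f=\Pi(v,\cdot)$, whose squared norm is at most $C\delta^{-d}$. Since $\lambda\delta^{-d}\le C\log^{-8}n$, we obtain $\Gamma\le C+C\Gamma\log^{-8}n$. Thus $\Gamma\le C$, and both variance bounds follow. ∎

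### S.2 Proofs of Theorem 1, Corollary 1 and Theorem 3

**Proof of Theorem 1.** Fix an arm $z$ and an evaluation fold.

*Step 1: bias.* In this step population quantities refer to $P^{(n)}$. Holding the other folds fixed, (2) gives $E(\hat W\mid Z,V,S=1)=1-\hat b(U)$. Iterated expectations then yield
$$P^{(n)}\hat\Psi_{z,y}-E\{g\mu_y(z,X)\}=E\Big\{g\Big(1-\frac{e_z}{\hat e_z}\Big)(\hat\mu_y-\mu_y)(z,X)\Big\}+E\Big\{\frac{g1\{Z=z\}(1-R)}{\hat e_z}\Big(1-\frac\eta{\hat\eta}\Big)(\hat\nu_y-\nu_y)\Big\}-\mathcal B(y).$$
Here, with $v=(v_1,x)$ and $\epsilon_l=1-(1-u)\hat a_l$,
$$\mathcal B(y)=\int\frac{g\,\eta\,p_0\,b^\circ_{\hat u}(u)}{\hat e_z\hat\eta}\,\prod_{l=1}^j\epsilon_l\;\big[1\{v_1\le y\}-\hat\rho_y(z,x)\big]\,dv .$$
The first two terms are uniformly $o_p(n^{-1/2})$ by Assumption 4.

To bound $\mathcal B$, condition on the auxiliary fold. The fraction in the integrand is then fixed and bounded. Write
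$$\prod_l\epsilon_l=\prod_lE\epsilon_l+\sum_l(\epsilon_l-E\epsilon_l)\prod_{i<l}\epsilon_i\prod_{i>l}E\epsilon_i .$$
By Lemma S.1, the first product contributes $O(\delta^{js})$, which is $o(n^{-1/2})$ because $2js>d$.

The rest of $\mathcal B$ is a sum of $2j$ terms of the form $\mathcal E(y)=\langle\hat a_l-E\hat a_l,\,A_lG_y\rangle$. In each, $G_y(v)\in[0,1]$ is fixed and nondecreasing in $y$, and $A_l$ is independent of $\hat a_l$. Because the pilots are independent and $j\ge2$,
$$\sup_vEA_l(v)^2\le C(\delta^{2s}+\log^{-8}n)^{j-1}\le C\log^{-8}n .$$
The last bound in Lemma S.1 therefore gives, for $y<y'$,
$$E\{\mathcal E(y')-\mathcal E(y)\}^2\le C\lambda\log^{-8}n\int(G_{y'}-G_y).\tag{6}$$
This also holds with $G_y$ and $\mathcal E(y)$ replaced by zero.

Choose at most $n^2+1$ values of $y$ such that every $\int G_y$ is within $n^{-2}$ of its value at a chosen point. By monotonicity, every $G_y$ is then within $n^{-1}$ in $L^2$ of a chosen function. By Cauchy–Schwarz, restricting the supremum of $|\mathcal E|$ to the chosen points costs $O(n^{-1})$ in expectation.

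At a chosen point, $\mathcal E$ is a sum of increments over dyadic blocks of chosen points, with at most one block from each of $O(\log n)$ levels. By (6), the second moments at any one level sum to at most $C\lambda\log^{-8}n$. Hence
$$E\sup_y|\mathcal E(y)|\le C\lambda^{1/2}\log^{-3}n+C/n=o(n^{-1/2}).$$

*Step 2: the empirical process.* Let $\Psi_{z,y}$ and $W$ be defined under $P$. The coefficients of (5) are multilinear in the independent pilots and Lipschitz in $\hat u$. Lemma S.1 and the uniform convergence $u^{(n)}\to u$ thus give $\|S(\hat W-W)\|_2=o_p(1)$.

It follows that $\hat\Psi_{z,y}-\Psi_{z,y}$ is a sum of four terms
$$(\hat\xi-\xi)\hat G_y+\xi(\hat G_y-G_y),$$
one for each of $G_y=I_y,\mu_y,\nu_y,\rho_y$. Here $\xi$ is bounded, $\|\hat\xi-\xi\|_2=o_p(1)$ and $\sup_y\|\hat G_y-G_y\|_2=o_p(1)$.

For any law, any $\xi\in L^2$ and any monotone family $0\le G_y\le1$, the class $\{\xi G_y\}$ is covered by $Ct^{-2}$ brackets of size $t\|\xi\|_2$, for $0<t\le1$. To see this, partition the values of $y$ according to $E(\xi^2G_y)$. Apply the bracketing maximal inequalities of van der Vaart (1998, Corollary 19.35 and Lemma 19.36) to the two summands above, conditionally on the other folds. They show that the empirical process of $\hat\Psi_{z,y}-\Psi_{z,y}$ on the evaluation fold is uniformly $o_p(1)$.

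Summing over folds, using Step 1 and dividing by $\mathbb P_ng$, we obtain
$$n^{1/2}\{\hat F_z(y)-F_z^{(n)}(y)\}=\mathbb G_n\psi_{z,y}+o_p(1)\tag{7}$$
uniformly in $y$. The functions $\psi_{z,y}$ are bounded and $L^2$-continuous in $y$. The same inequalities give asymptotic equicontinuity under $P^{(n)}$, and the Lindeberg theorem gives finite-dimensional convergence. So (7) converges, jointly in $z$, to a Gaussian process with continuous paths.

*Step 3: inversion.* Since $\hat F_z$ need not be monotone, we argue directly. Suppress $z$ and let $t_n=\|\hat F-F^{(n)}\|_\infty=O_p(n^{-1/2})$. With probability tending to one, the definition of $\hat Q$ gives, for all $\tau\in\mathcal T$,
$$Q^{(n)}(\tau-t_n)\le\hat Q(\tau)\le Q^{(n)}(\tau+t_n),\qquad\hat F\{\hat Q(\tau)-\}\le\tau\le\hat F\{\hat Q(\tau)\}.$$
The densities $f^{(n)}$ converge uniformly to the continuous positive function $f$. The first pair of inequalities therefore shows that $\|\hat Q-Q^{(n)}\|_{\mathcal T}=O_p(n^{-1/2})$. The second pair, with (7) and equicontinuity, shows that
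$$n^{1/2}\big[F^{(n)}\{\hat Q(\tau)\}-\tau\big]=-\mathbb G_n\psi_{Q(\tau)}+o_p(1)$$
uniformly. The left side equals $n^{1/2}f\{Q(\tau)\}\{\hat Q(\tau)-Q^{(n)}(\tau)\}+o_p(1)$. Subtracting the expansions for the two arms completes the proof. ∎

**Proof of Corollary 1.** Replacing $1$ by $W$ adds $S(W-1)(I_y-\rho_y)/\eta$ to $H_y$. This term has mean zero given $(Y,Z,X,R,S)$, which yields the formula. The function $\rho_y$ minimizes $E\{\kappa_j(U)(I_y-\rho)^2\mid Z,X,R=0\}$ over $\rho$, and it lies in $(0,1)$ for $0<y<1$. Since $\kappa_{j+1}>\kappa_j$, the minimum increases strictly with $j$. ∎

**Proof of Theorem 3.** Regard $\zeta$ as part of the record. The factor $1+\zeta$ is bounded, is independent of the data and has mean one, so Steps 1–3 apply to $\hat F_z^*$. Subtracting the two expansions gives
$$n^{1/2}\{\hat\beta^*(\tau)-\hat\beta(\tau)\}=n^{-1/2}\sum_i\zeta_i\varphi_\tau(O_i)+o_p(1)$$
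uniformly. The class $\{\varphi_\tau\}$ is bounded, centred and Donsker. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) gives the first claim. Coverage follows because the supremum norm of a nonzero centred continuous Gaussian process has a continuous, strictly increasing distribution function on $[0,\infty)$. ∎

### S.3 Proof of Theorem 2

For the upper bounds, use $\hat\beta$ with the true $e,\eta$ and the histogram estimates of Section 3.3. If the $\limsup$ version of $\mathcal R$ exceeded $EL(\|\mathbb M_j\|_{\mathcal T})$, a diagonal choice of laws would give a local sequence contradicting Theorem 1. The upper bound in (iii) is trivial.

For the lower bounds we use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5).

> Let $\mathcal S$ be a linear subspace of $L^2(P)$, and let $\{\bar P_{n,\sigma}:\sigma\in\mathcal S\}$ be experiments, not necessarily of product form. Suppose that, under $\bar P_{n,0}$, the log-likelihood ratios converge in finite-dimensional distribution to $\Delta_\sigma-E\sigma^2/2$, where $\Delta$ is centred Gaussian with covariance $E(\sigma\sigma')$. Suppose that vectors $\beta_{n,\sigma}$ satisfy $n^{1/2}(\beta_{n,\sigma}-\beta_{n,0})\to E(\varphi\sigma)$, where the components of $\varphi$ lie in the closure of $\mathcal S$. Then every sequence of estimators satisfies
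> $$\sup_{\mathcal S_0\text{ finite}}\liminf_n\max_{\sigma\in\mathcal S_0}E_{\bar P_{n,\sigma}}L\big(n^{1/2}|\tilde\beta-\beta_{n,\sigma}|_\infty\big)\ge EL\big(|N(0,E\varphi\varphi^\top)|_\infty\big).$$

Our experiments will be mixtures of product laws from $\mathcal N_\varepsilon$. All laws within one mixture will have the same WQTE, so the maximum risk over $\mathcal N_\varepsilon$ dominates the risk under each mixture.

Put $J=1$ in case (i), $J=j-1$ in case (ii), and $J=K$ in case (iii). Thus $2Js<d$ whenever $J\ge2$.

*Step 1: directions.* Parametrize the attempts by $\alpha=u^K$, the probability of never being reached. The probability of $T=k$ is then $m_k(\alpha)=\alpha^{(k-1)/K}-\alpha^{k/K}$. Let $D_l(k)=m_k^{(l)}(\alpha)/m_k(\alpha)$, evaluated at $\alpha(Z,V)$. By Leibniz's rule, $D_l$ is a polynomial in $k$ of degree exactly $l$. For $l\ge1$ it has conditional mean zero. Hence $D_1,\dots,D_J$ form a basis for the mean-zero polynomials of degree at most $J$.

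A *direction* is a vector $h=(h_0,\dots,h_J)$ with two properties. First, $h_0(Y,Z,X,R)$ is bounded, $Eh_0=0$, and $E(h_0\mid Z,X)$ does not depend on $Z$. Second, $h_l(z,\cdot)$ is infinitely differentiable for $l\ge1$. Define
$$\Sigma_h=h_0+S\sum_{l=1}^Jh_l(Z,V)D_l(T),\qquad\sigma_h=E(\Sigma_h\mid O).$$

*Step 2: priors.* In this proof $\delta$ denotes a new mesh, with $1/\delta$ an integer. If $J\ge2$, choose $\delta$ and $\gamma$ such that
$$n\delta^d,\qquad\gamma\delta^{-s},\qquad n^{-1/2}\gamma^{-J}$$
all tend to zero polynomially in $n$. This is possible because $s/d<1/(2J)$. If $J=1$, take $\gamma=0$ and any $\delta$ with $n\delta^d\to0$. A *cell* is an arm together with a grid cube of side $\delta$.

Put $p_1^h=p_1(1+n^{-1/2}h_0)$. Obtain $p_0^h$ by averaging $p_0(1+n^{-1/2}h_0)$ in the outcome coordinate over each grid interval, for fixed $(z,x)$. Here $h_0$ is evaluated at the corresponding value of $R$. These densities are nonrandom, leave $e$ unchanged, and converge uniformly to $p_1$ and $p_0$. We also keep $\eta$ unchanged.

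Let $\chi_1$ be a smooth function with values in $[0,1]$ and support in $(0,1)$. Choose it equal to $1$ outside a set of length $1/\log n$, with each derivative bounded by a power of $\log n$. On the unit cube define
$$\chi(v)=\prod_i\chi_1(v_i),\qquad\Xi(v_1)=\frac{\int_0^{v_1}\chi_1}{\int_0^1\chi_1},\qquad\Omega_\vartheta(v)=\chi(v)\,\varsigma\{\Xi(v_1)+\vartheta\},$$
where $\varsigma(t)=\cos2\pi t+\cos4\pi t$. With $\varsigma_l=\int_0^1\varsigma^l$, a change of variable gives
$$\int_0^1\Omega_\vartheta(v)\,dv_1=0,\qquad\int_0^1\Omega_\vartheta(v)^l\,d\vartheta=\chi(v)^l\varsigma_l.\tag{8}$$
For $l\ge2$ we have $\varsigma_l>0$. Indeed, the Fourier coefficients of $\varsigma$ are nonnegative, and zero is a sum of $l$ elements of $\{\pm1,\pm2\}$.

Choose polynomials $\Lambda_2,\dots,\Lambda_J$ satisfying
$$\tfrac12\int_{-1}^1\Lambda_l(\theta)\theta^i\,d\theta=1\{i=l\}\,l!/\varsigma_l,\qquad0\le i\le J.$$
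For the cell with arm $z$ and corner $v^\circ$, draw $\vartheta$ uniformly on $[0,1]$. Independently draw $\theta\in[-1,1]$ from the density
$$\frac12\Big\{1+n^{-1/2}\sum_{l=2}^J\gamma^{-l}h_l(z,v^\circ)\Lambda_l(\theta)\Big\}.$$
This is a probability density because $n^{-1/2}\gamma^{-J}\to0$. Make the draws independently across cells, and write $E_h$ for expectation over them. On the cell, set
$$\alpha^h=\alpha+n^{-1/2}h_1+\gamma\theta\,\Omega_\vartheta\{(v-v^\circ)/\delta\},\qquad u^h=(\alpha^h)^{1/K}.$$

The bumps have disjoint supports, and their sum has $C^s$ norm at most $\gamma\delta^{-s}$ times a power of $\log n$. Since $C^s$ is a Banach algebra containing $1/\alpha$, the binomial series gives $\|u^h-u\|_{C^s}\to0$, uniformly over the draws. So, for every $\varepsilon>0$, all the resulting laws eventually lie in $\mathcal N_\varepsilon$. They share one WQTE $\beta^h$, because $p_0^h$ and $p_1^h$ are nonrandom. Let $\bar P_{n,h}$ be the mixture law of the $n$ records, and let $\tilde P_h$ be the marginal law of one record.

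For $J\ge2$ and smooth $\Phi$ on $[-\gamma,\gamma]$, Taylor's theorem and the choice of $\Lambda_l$ give
$$E_h\Phi(\gamma\theta)-E_0\Phi(\gamma\theta)=n^{-1/2}\Big\{\sum_{l=2}^Jh_l(z,v^\circ)\frac{\Phi^{(l)}(0)}{\varsigma_l}+O\big(\gamma\|\Phi^{(J+1)}\|_\infty\big)\Big\}.\tag{9}$$
For $J=1$ the left side is zero.

*Step 3: one record.* A reached subject with values $(z,v,k)$ has density $\eta\,p_0^h\,E_hm_k(\alpha^h)$ under $\tilde P_h$. By (8) and (9), uniformly in $v$ and $k\le K$,
$$E_hm_k(\alpha^h)-E_0m_k(\alpha^0)=n^{-1/2}\Big\{h_1m_k'(\alpha)+\sum_{l=2}^Jh_l\,\chi^l\,m_k^{(l)}(\alpha)+o(1)\Big\},$$
where $\chi$ is rescaled to the cell and tends to $1$ in measure.

A selected subject who is never reached has density
$$\eta\int p_0^h\alpha^h\,dv_1=\eta\int p_0^h(\alpha+n^{-1/2}h_1)\,dv_1.\tag{10}$$
This holds for every draw, by (8) and because $p_0^h$ is constant in $v_1$ on each grid interval. The terms $h_2,\dots,h_J$ likewise drop out of $\sigma_h$ for such a subject, since $\sum_{k>K}m_k(\alpha)=\alpha$ is linear in $\alpha$. The other records do not involve $\alpha^h$.

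Finally, the interval averages of $p_0h_0$ converge to $p_0h_0$ in $L^2$. Therefore
$$d\tilde P_h/d\tilde P_0=1+n^{-1/2}\sigma_{n,h},$$
where $\sigma_{n,h}$ is uniformly bounded, has $\tilde P_0$-mean zero, and converges to $\sigma_h$ in $L^2(P)$. Also $d\tilde P_0/dP\to1$ uniformly. Expanding the logarithm and applying the Lindeberg theorem shows that the product experiments $\tilde P_h^{\,n}$ have the required Gaussian limit, with covariance $E(\sigma_h\sigma_{h'})$.

*Step 4: dependence within cells.* Form a *reduced record* by replacing $(Y,T)$, for a reached subject, with the grid interval containing $Y$. The argument for (10) applies on each interval separately, so the law of a reduced record does not depend on the draws. Given the reduced records, the remaining data are therefore independent across cells under $\bar P_{n,h}$.

In a cell with outcome interval $\mathcal I$ and $N$ reached subjects, their conditional density is
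$$E_h\prod_{i=1}^N\frac{m_{T_i}\{\alpha^h(z,V_i)\}}{\int_{\mathcal I}\{1-\alpha^h(z,y,X_i)\}\,dy}.$$
Each denominator is nonrandom and differs from its value at $h=0$ by a factor $1+O(n^{-1/2})$. On the relevant range, the functions $m_k$, $k\le K$, are bounded below and have bounded derivatives. Apply (9) to their product, and the mean value theorem to the shift $n^{-1/2}h_1$. The conditional likelihood ratio of $h$ to $0$ in this cell is then $1+O(C^Nn^{-1/2})$, uniformly in the data.

Under $\bar P_{n,0}$, the product of these ratios over the cells with $N\ge2$ has conditional mean one and conditional variance at most
$$\exp\Big(n^{-1}\sum_{\text{cells}}C^N1\{N\ge2\}\Big)-1 .$$
Each $N$ is binomial with success probability $O(\delta^d)$, so $E(C^N1\{N\ge2\})=O\{(n\delta^d)^2\}$. The exponent thus has expectation $O(n\delta^d)\to0$, and the product tends to one in probability. By Step 3, the same argument applies to the product experiments under $\tilde P_0^{\,n}$.

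Now consider the reduced records together with the full records from cells with $N=1$. For every $h$, these data have the same law under $\bar P_{n,h}$ and $\tilde P_h^{\,n}$. In each of the two experiments, the full likelihood ratio is the likelihood ratio of these data times $1+o_p(1)$. Hence the mixtures have the same Gaussian limit as the product experiments.

*Step 5: the parameter.* Because $e$ is fixed, the numerator of $F_z^h(y)$ is
$$\int g\,e_z^{-1}1\{v_1\le y\}(p_0^h+p_1^h)(z,v)\,dv,$$
and its denominator is the same integral at $y=1$. Both are affine in $n^{-1/2}h_0$, and interval averaging changes their coefficients by $O(\delta)$. So, uniformly in $y$,
$$n^{1/2}\{F_z^h(y)-F_z^0(y)\}\to\dot F_z(y)=\frac{E\big[g\,1\{Z=z\}e_z^{-1}\{I_y-F_z(y)\}h_0\big]}{Eg}.\tag{11}$$
The densities of $F_z^h$ converge uniformly to $f_z$, and $\dot F_z$ is continuous. It follows that
$$n^{1/2}\{Q_z^h(\tau)-Q_z^0(\tau)\}\to-\dot F_z\{Q_z(\tau)\}/f_z\{Q_z(\tau)\}.$$

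*Step 6: cases (i) and (ii).* Here $J=j-1$, with $j=2$ in case (i). We first show that $\dot F_z(y)=E(\psi_{z,y}\sigma_h)$.

Since $\psi_{z,y}$ is a function of $O$, this expectation equals $E(\psi_{z,y}\Sigma_h)$. Given $(Z,V)$ and $S=1$, the function $\psi_{z,y}$ is affine in $W$, and (1) gives $E_U(WD_l)=E_UD_l=0$ for $1\le l\le J$. Only $h_0$ therefore contributes. Next, $E(H_y\mid Y,Z,X,R)=I_y$. So $E(\psi_{z,y}\mid Y,Z,X,R)$ differs from the multiplier of $h_0$ in (11) by
$$g\,\{\mu_y(z,X)-F_z(y)\}\,(1-1\{Z=z\}/e_z)/Eg .$$
This is orthogonal to $h_0$, because $E(h_0\mid Z,X)$ does not depend on $Z$. The identity follows, and with it
$$n^{1/2}\{\beta^h(\tau)-\beta^0(\tau)\}\to E(\varphi_\tau\sigma_h).$$

We next show that $\psi_{z,y}$ lies in the closure of $\mathcal S=\{\sigma_h\}$. Using the polynomial $\bar w_j$ at all values of $T$, put
$$B=\{\rho_y+\bar w_j(T;U)(I_y-\rho_y)-\nu_y\}/\eta .$$
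By Lemma 1, its mean over $T$ is
$$\bar B=\{I_y-\nu_y+\kappa_j(U)(I_y-\rho_y)\}/\eta .$$
The definition of $\rho_y$ gives $E(\bar B\mid Z,X,R=0)=0$. Let
$$H^*=RI_y+(1-R)(\nu_y+\bar B)+S(B-\bar B).$$

We claim that $E(H^*\mid O)=H_y$. This is immediate if $R=1$, if $R=S=0$, or if the subject is reached. Given $(Z,X)$ and $S=1$, both $H^*$ and $H_y$ have mean $\nu_y$, and they agree on $\{T\le K\}$. Their conditional means on $\{T>K\}$ therefore agree too, which proves the claim.

Replacing $H_y$ by $H^*$ in $\psi_{z,y}$ gives a function of the form $\Sigma_h$. Its component $h_0$ is bounded, with
$$E(h_0\mid Z,X)=g\{\mu_y(z,X)-F_z(y)\}/Eg,$$
so it meets the requirements of Step 1. Its components $h_1,\dots,h_J$ are bounded, because $B-\bar B$ is a mean-zero polynomial in $T$ of degree at most $J$ with bounded coefficients. Approximating them in $L^2$ by smooth functions shows that $\psi_{z,y}$, and hence $\varphi_\tau$, lies in the closure of $\mathcal S$.

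Choose one direction for each $\sigma\in\mathcal S$, taking $h=0$ for $\sigma=0$. The minimax theorem gives $\mathcal R\ge EL(\max_{\tau\in\mathcal T_0}|\mathbb M_j(\tau)|)$ for every finite $\mathcal T_0\subset\mathcal T$. Letting $\mathcal T_0$ increase to a dense subset proves (i) and (ii).

*Step 7: case (iii).* Here $J=K$. Fix $\tau\in\mathcal T$ and put $y=Q_1(\tau)$. The polynomial $q(k)=\prod_{i=1}^K(k-i)$ vanishes at $k=1,\dots,K$ and is positive for $k>K$. Put
$$\bar B=I_y-\nu_y,\qquad B=\bar B\,\frac{q(T)}{E_Uq(T)},\qquad\Sigma=Z\{(1-R)\bar B+S(B-\bar B)\}.$$
Then $\Sigma$ has the form $\Sigma_h$, with $h_0=Z(1-R)\bar B$ and bounded $h_1,\dots,h_K$. It vanishes for original respondents and for reached subjects, and it has mean zero given $(Z,X,R,S)$. Thus $E(\Sigma\mid O)=0$. On the other hand, (11) gives $\dot F_0=0$ and
$$\dot F_1(y)=E\{gZ(1-R)(I_y-\nu_y)^2/e\}/Eg>0 .$$

Keep this $h_0$ and approximate $h_1,\dots,h_K$ by smooth functions, adding a small constant to $h_1$ if necessary. We obtain directions with $\|\sigma_h\|_2$ positive and arbitrarily small, while the derivative $\dot\beta$ of $\beta(\tau)$ remains fixed and nonzero. The minimax theorem on the line spanned by such a direction gives
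$$\mathcal R\ge EL\big(|N(0,\dot\beta^2/\|\sigma_h\|_2^2)|\big).$$
Letting $\|\sigma_h\|_2\to0$ yields $\mathcal R\ge\sup L$. ∎
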